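# Scale-free PAC-Bayesian inequalities with the optimal logarithmic term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Shen, Miao, Chen and Xu proved PAC-Bayesian inequalities for conditionally symmetric sequences and for locally square integrable martingales. Their bounds contain the term $2\ln(n+1)$ and a parameter $\lambda$ fixed in advance. We show that, for a fixed prior and up to time $N$, the same inequalities hold for all $\lambda$ simultaneously with the term $\frac54\ln(N+1)$, and that the coefficient $\frac54$ is optimal. For conditionally symmetric sequences we also replace the Gaussian exponent by the optimal rate function. In both settings we give a version for all times whose cost adapts to the number of scales the variance has visited.

**MSC:** 60G42; 60E15

**Keywords:** PAC-Bayesian inequality; self-normalized martingale; conditional symmetry; scale invariance

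## 1 Introduction

A PAC-Bayesian inequality controls all weighted averages of a family of random sums at once, at a price given by the relative entropy of the weights to a prior. Seldin *et al.* [2] developed such inequalities for martingales with bounded increments. Wang *et al.* [1] removed the boundedness, assuming only conditional symmetry or local square integrability.

The bounds in [1] contain a parameter $\lambda$. When $\lambda$ and the prior are fixed, Haddouche and Guedj [3] and Chugg *et al.* [4] showed that Ville's inequality removes the logarithmic term in $n$. The best $\lambda$, however, depends on the observed variance and on the posterior. It can be handled by mixtures or grids, as in Balsubramani [5], Chugg *et al.* [4] and Rodríguez-Gálvez *et al.* [6]; see de la Peña *et al.* [7] for the method of mixtures. These results need a reference scale. They either restrict the size of the data, or pay a term that is unbounded, at fixed $n$, when the data are rescaled.

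Bounds without a reference scale are known for a single dyadic martingale $M_n$ with quadratic variation $V_n$. Chen *et al.* [9] proved $\mathbb E\exp(M_n^2/(4V_n))\le\sqrt e\,n$. Taking expectations in a potential inequality of Kotłowski [8] gives $\mathbb E\exp(M_n^2/(2\alpha V_n))=O(n\ln n)$ for every $\alpha>9/8$. In a PAC-Bayesian bound these estimates multiply the relative entropy by $2$ and by $\alpha$, respectively. The inequalities of [1] correspond to the critical value $\alpha=1$.

In this paper we reach the critical value under the assumptions on the increments made in [1], and we find its exact cost. Uniformity in $\lambda$ costs $\frac54\ln N+O(1)$ up to time $N$. The part $\ln N$ pays for the unknown scale, and it can be replaced by a data-dependent term which is of order $\ln\ln N$ when the variance grows polynomially. Section 2 contains the statements and comparisons, and Section 3 the proofs.

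## 2 Main results

Let $\mathbb H$ be a measurable space and $(\mathcal F_n)_{n\ge0}$ a filtration. For $k\ge1$ let $X_k(h)$ be $\mathcal F_k$-measurable, jointly with $h\in\mathbb H$, and put $M_n(h)=\sum_{k\le n}X_k(h)$. We consider two settings.

* **(S)** Given $\mathcal F_{k-1}$, the variables $X_k(h)$ and $-X_k(h)$ have the same law. We put $\sigma_k^2(h)=X_k(h)^2$.
* **(M)** $\sigma_k^2(h)=\mathbb E[X_k(h)^2\mid\mathcal F_{k-1}]$ is finite, and $\mathbb E[X_k(h)\mid\mathcal F_{k-1}]=0$. We take a jointly measurable version of $\sigma_k^2$.

In both settings define
$$V_n(h)=\sum_{k=1}^n\Big(\frac{X_k(h)^2}{3}+\frac{2\sigma_k^2(h)}{3}\Big),\qquad Z_n(h)=\frac{M_n(h)}{\sqrt{V_n(h)}},$$
with $0/0=0$. Thus $V_n=[M]_n$ under (S), and $V_n=\frac13[M]_n+\frac23\langle M\rangle_n$ under (M). By the Cauchy–Schwarz inequality, $Z_n^2\le n$ under (S) and $Z_n^2\le 3n$ under (M).

For a distribution $\rho$ on $\mathbb H$ we write $V_n(\rho)=\mathbb E_\rho V_n(h)$ and $M_n(\rho)=\mathbb E_\rho M_n(h)$. Statements about $M_n(\rho)$ refer to those $\rho$ with $V_n(\rho)<\infty$. Throughout, $\mu$ is a nonrandom prior on $\mathbb H$, $\mathrm{KL}$ is the relative entropy, and $\delta\in(0,1)$.

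**Theorem 2.1** (Wang *et al.* [1], Theorems 2.2 and 2.4) *Assume (S) or (M), and fix $\lambda>0$. With probability at least $1-\delta$, for all $n$ and all $\rho$,*
$$|M_n(\rho)|\le\frac\lambda2V_n(\rho)+\frac{\mathrm{KL}(\rho\|\mu)+2\ln(n+1)+\ln\frac2\delta}{\lambda}.$$

The prior in [1] may also change with $n$; we return to this in Remark 2.4. Since $\sup_{\lambda>0}(\lambda|M_n|-\lambda^2V_n/2)=Z_n^2/2$, a bound on $\mathbb E_\rho Z_n^2/2$ gives an inequality of this type for all $\lambda$ at once. Such a bound does not depend on the units in which the data are measured.

### 2.1 Conditionally symmetric random variables

For $|x|\le1$ let
$$I(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)=\frac{x^2}2+\frac{x^4}{12}+\cdots$$
be the convex conjugate of $\ln\cosh$.

**Theorem 2.2** *Assume (S). Let $(\gamma_n)_{n\ge1}$ be a nonincreasing sequence of nonnegative numbers with $\sum_n\gamma_nn^{-1/4}\le1$, and put $r_n=\ln\frac{7\sqrt n}{\gamma_n\delta}$. With probability at least $1-\delta$, for all $n\ge1$, all $\rho$ and all $\lambda>0$,*
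$$n\,\mathbb E_\rho I\Big(\frac{Z_n}{\sqrt n}\Big)\le\mathrm{KL}(\rho\|\mu)+r_n\tag{2.1}$$
*and*
$$|M_n(\rho)|\le\frac n\lambda\ln\cosh\Big(\lambda\sqrt{\frac{V_n(\rho)}n}\Big)+\frac{\mathrm{KL}(\rho\|\mu)+r_n}{\lambda}.\tag{2.2}$$
*In particular, $\gamma_n=\frac34N^{-3/4}\mathbf 1_{\{n\le N\}}$ gives*
$$r_n\le\tfrac54\ln N+\ln\tfrac{10}\delta\qquad(n\le N),$$
*and $\gamma_n=\frac12n^{-3/4}(\ln en)^{-2}$ gives $r_n=\frac54\ln n+2\ln\ln(en)+\ln\frac{14}\delta$ for all $n$.*

**Remark 2.1** The first term on the right of (2.2) is at most $\lambda V_n(\rho)/2$. No larger nondecreasing function of $|x|$ can replace $I$ in (2.1), even at an extra cost $o(n)$, because the simple random walk has $\mathbb P(Z_n\ge x\sqrt n)=e^{-nI(x)+o(n)}$ for $0\le x\le1$. Inequality (2.1) is a self-normalized counterpart of the PAC-Bayes-kl inequality for bounded independent variables (see Maurer [13]).

### 2.2 Martingales

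The results of this subsection hold in both settings. Define the observable quantity
$$\tau_n(h)=\sum_{k=1}^n\frac{\sigma_k^2(h)}{V_{k-1}(h)+\sigma_k^2(h)}\in[0,n].$$
It counts the scales visited by the variance. One step contributes at most $1$, however large the step is.

**Theorem 2.3** *Assume (M) or (S). Let $w:[0,\infty)\to[0,\infty)$ be nonincreasing with $\int_0^\infty w\le1$, and put*
$$L_n(\rho)=\mathrm{KL}(\rho\|\mu)+\mathbb E_\rho\ln\frac{1+w(0)}{\delta\,w(\tau_n)}.$$
*With probability at least $1-\delta$, for all $n\ge1$ and all $\rho$,*
$$\mathbb E_\rho\frac{Z_n^2}2\le L_n(\rho)+\min\Big\{\frac14\ln(9n),\ \frac12\ln\big(2+4L_n(\rho)\big)\Big\}.\tag{2.3}$$
*The right side also bounds $M_n(\rho)^2/(2V_n(\rho))$.*

**Corollary 2.4** *Assume (M) or (S), and fix one of the following choices:*

* *(a) $r_n=\frac54\ln(N+1)+\ln\frac2\delta$, for $1\le n\le N$;*
* *(b) $r_n=\frac54\ln(n+e)+2\ln\ln(n+e)+\ln\frac3\delta$, for $n\ge1$;*
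* *(c) $r_n=2\ln(n+1)+\ln\frac2\delta$, for $n\ge1$.*

*With probability at least $1-\delta$, for all $n$ in the stated range, all $\rho$ and all $\lambda>0$,*
$$\mathbb E_\rho\frac{Z_n^2}2\le\mathrm{KL}(\rho\|\mu)+r_n,\qquad |M_n(\rho)|\le\frac\lambda2V_n(\rho)+\frac{\mathrm{KL}(\rho\|\mu)+r_n}\lambda.\tag{2.4}$$

Part (c) says that Theorem 2.1 holds, with unchanged constants, for all $\lambda$ simultaneously. Moreover, $\mathbb E_\rho Z_n^2/2$ dominates the left sides of Theorems 2.3 and 2.5 of [1] for every value of their parameter $y$.

**Remark 2.2** If $V_{k-1}>0$, the $k$th term of $\tau_n$ is at most $\frac32(1-V_{k-1}/V_k)\le\frac32\ln(V_k/V_{k-1})$. Hence, if $V_n>0$ and $V_*$ is the first positive value of $(V_k)$,
$$\tau_n\le\min\Big\{n,\ 1+\frac32\ln\frac{V_n}{V_*}\Big\}.$$
With $w(t)=1/((t+e)\ln^2(t+e))$, inequality (2.3) is therefore also an iterated logarithm bound of the kind in [5]. It has the classical leading constant $\sqrt2$ and allows unbounded increments.

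If a reference scale $y>0$ is available, the same proof applies with $V_k+y^2$ in place of $V_k$ for all $k\ge0$, and then $\tau_n\le\frac32\ln(1+V_n/y^2)$. When $V_n/y^2$ is of order $n$, the Gaussian mixture of [1, 7] costs $\frac12\ln n$, whereas (2.3) costs at most $\frac14\ln n+O(\ln\ln n)$, whatever the size of the relative entropy.

### 2.3 Optimality

A martingale is *dyadic* if $X_k=\varepsilon_kx_k(\varepsilon_1,\dots,\varepsilon_{k-1})$, where the $\varepsilon_k$ are independent fair signs and the $x_k$ are deterministic functions. A family of independent dyadic martingales satisfies both (S) and (M), with the same $V_n$.

For $w=N^{-1}\mathbf 1_{[0,N]}$ we have $L_N(\rho)=\mathrm{KL}(\rho\|\mu)+\ln\frac{N+1}\delta$. The next theorem shows that (2.3) is then attained up to an additive constant, jointly in the horizon, the confidence level and the relative entropy, as long as $L_N(\rho)\le\sqrt N/3$.

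**Theorem 2.5** *There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, $K\ge0$ and $0<\delta\le\frac12$, and suppose that $L:=K+\ln\frac{N+1}\delta\le\sqrt N/3$. Then there is a finite family of independent dyadic martingales, with uniform prior $\mu$, such that with probability greater than $\delta$ some point mass $\rho$ satisfies*
$$\mathrm{KL}(\rho\|\mu)\le K,\qquad\frac{M_N(\rho)^2}{2V_N(\rho)}\ge L+\frac12\ln L-C.$$

Fix $\delta\le\frac12$, let $N$ be large, and choose $K$ so that $L=\sqrt N/3$. With probability greater than $\delta$, some $\rho$ and $\lambda$ then satisfy
$$\lambda|M_N(\rho)|-\frac{\lambda^2}2V_N(\rho)\ge\mathrm{KL}(\rho\|\mu)+\frac54\ln N+\ln\frac1\delta-C-1.$$
So the coefficient $\frac54$ in Theorem 2.2 and Corollary 2.4 cannot be lowered for any fixed $\delta\le\frac12$. We do not claim that the additive constants, or the $\ln\ln n$ terms in the infinite-horizon bounds, are optimal.

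**Remark 2.3** For a single sequence, Lemmas 3.5 and 3.6 below give $\mathbb Ee^{Z_n^2/2}\le1+\sqrt3\,n^{5/4}$. Lemma 3.7 with $x=n^{1/4}$ shows that this order is attained. This is the critical case of the exponential moments bounded in [8, 9].

**Remark 2.4** Priors $\mu_n$ that change with $n$ are covered by taking $\mu=\sum_ka_k\mu_k$ for a probability vector $(a_k)$, since then $\mathrm{KL}(\rho\|\mu)\le\mathrm{KL}(\rho\|\mu_n)+\ln(1/a_n)$. Some extra cost is necessary. Let $\mathbb H=\mathbb N$ and let $\mu_n$ be the point mass at $n$. Attach to each large $n$ an independent martingale from Lemma 3.7, with $N=n$ and $x^2/2=2\ln(n+1)+\ln\frac2\delta+1$. The events $\{Z_n(n)\ge x\}$ are independent, and their probabilities are at least a constant times $1/n$. Hence Corollary 2.4(c), with $\mu_n$ in place of $\mu$, fails almost surely for this family.

## 3 Proofs of the main results

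The upper bounds come from mixing over $\lambda$ with the scale-invariant measure $d\lambda/\lambda$. This improper prior was used by Koolen and van Erven [10]. Koolen *et al.* [11] used a regularized version of it, together with a form of Ville's inequality for processes with a bounded cumulative drift, to prove an iterated logarithm bound. The function $f$ in the proof of Lemma 3.6 appears in their work, and Graversen and Peskir [12] give a related argument in continuous time. A sum like $\tau_n$ occurs in [8, Section 4], where it enters the bound linearly. What we add is a drift estimate that stays bounded however large the step is, and kernels that exploit the fourth-order slack of the exponential supermartingale.

We start with two standard facts: the change of measure inequality [14], and Ville's inequality [15] combined with Tonelli's theorem.

**Lemma 3.1** *(i) If $\phi:\mathbb H\to[-\infty,\infty)$ is measurable and bounded above, then $\mathbb E_\rho\phi\le\mathrm{KL}(\rho\|\mu)+\ln\mathbb E_\mu e^\phi$ whenever $\mathrm{KL}(\rho\|\mu)<\infty$.*

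*(ii) If $(U_n(h))_{n\ge0}$ are jointly measurable nonnegative supermartingales with $U_0\le1$, then $\mathbb P(\sup_n\mathbb E_\mu U_n\le1/\delta)\ge1-\delta$.*

In the lemmas below $h$ is fixed and omitted. Put $\mathcal G_k=\mathcal F_{k-1}$ under (M), and let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$ and $|X_k|$ under (S). In both settings $\sigma_k$ and $\tau_k$ are $\mathcal G_k$-measurable, and given $\mathcal G_k$ the variable $X_k$ has mean zero and variance $\sigma_k^2$. Under (S) it equals $\pm\sigma_k$ with equal conditional probabilities.

For $\theta>0$ put
$$a(\theta)=\ln\cosh\theta-\frac\theta2\tanh\theta,\qquad b(\theta)=\frac{\tanh\theta}{2\theta}.$$
The function $u\mapsto\ln\cosh\sqrt u$ is concave. Its tangent at $u=\theta^2$ gives the bound of Jaakkola and Jordan [16],
$$\ln\cosh y\le a(\theta)+b(\theta)y^2\quad(y\in\mathbb R),\qquad\text{with equality at }y=\theta.\tag{3.1}$$
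For $k\ge0$ and $r\ge0$ define
$$\Phi_k(r)=\sup_{\theta>0}\frac\theta{\cosh\theta}\,e^{-ka(\theta)-rb(\theta)},\qquad g_k(z)=\int_0^\infty(\cosh tz-1)\,\Phi_k(t^2)\,\frac{dt}t.$$

**Lemma 3.2** *Under (S), for all $k\ge1$,*
$$\mathbb E[g_k(Z_k)\mid\mathcal G_k]\le g_{k-1}(Z_{k-1})+(4\ln2)\,k^{-1/4}.$$

*Proof* The substitution $t=\lambda\sqrt{V_k}$ gives
$$g_k(Z_k)=\int_0^\infty(\cosh\lambda M_k-1)\,\Phi_k(\lambda^2V_k)\,\frac{d\lambda}\lambda.\tag{3.2}$$
This also holds if $V_k=0$, since then $M_k=0$. The variable $V_k$ is $\mathcal G_k$-measurable, and
$$\mathbb E[\cosh\lambda M_k-1\mid\mathcal G_k]=(\cosh\lambda M_{k-1}-1)\cosh\lambda\sigma_k+(\cosh\lambda\sigma_k-1).$$
By (3.1), $\Phi_k(r+y^2)\cosh y\le\Phi_{k-1}(r)$. Also $\Phi_k(r+y^2)\le\Phi_k(y^2)$. Apply these bounds to the two terms, with $r=\lambda^2V_{k-1}$ and $y=\lambda\sigma_k$, to get
$$\mathbb E[g_k(Z_k)\mid\mathcal G_k]\le g_{k-1}(Z_{k-1})+g_k(1).$$

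It remains to bound $g_k(1)$. With $v=2\theta$ we have
$$a'(\theta)=\frac{\sinh v-v}{2(1+\cosh v)}\ge\frac{2v^3}{256+v^4}=\frac{\theta^3}{16+\theta^4}.$$
To check the inequality, compare the coefficients of $v^{2j+3}$ in $(256+v^4)(\sinh v-v)$ and $4v^3(1+\cosh v)$. For $j=0$ we have $256/6\ge8$, for $j=1$ we have $256/120\ge2$, and for $j\ge2$ we have $1/(2j-1)!\ge4/(2j)!$.

Integrating from $0$ gives $e^{4a(\theta)}\ge1+\theta^4/16$. Hence $e^{4ka(\theta)}\ge k\theta^4/16$, that is, $\theta e^{-ka(\theta)}\le2k^{-1/4}$.

Next, $\ln\cosh\theta\le\theta\tanh\theta$ gives $1/\cosh\theta\le e^{-2a(\theta)}$. By (3.1), for $t\ge0$,
$$e^{-2a(\theta)-t^2b(\theta)}\le\cosh^{-2}(t/\sqrt2)\le4e^{-\sqrt2\,t}.$$
Therefore $\Phi_k(t^2)\le8k^{-1/4}e^{-\sqrt2\,t}$. The lemma follows because
$$\int_0^\infty(\cosh t-1)e^{-\sqrt2\,t}\,\frac{dt}t=\sum_{j\ge1}\frac1{2j\,2^j}=\frac{\ln2}2.\qquad\square$$

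**Lemma 3.3** *For $n\ge1$ and $|z|\le\sqrt n$,*
$$e^{nI(z/\sqrt n)}\le\frac{2e}\pi\Big(\sqrt n\,g_n(z)+\sqrt{\frac\pi2}\Big).$$

*Proof* Put $x=z/\sqrt n$ and $n_\pm=n(1\pm x)/2$. The equality case of (3.1) gives $\Phi_n(n\theta^2)\ge\theta\cosh^{-n-1}\theta$. Thus
$$g_n(z)\ge\int_0^\infty\frac{\cosh(nx\theta)}{\cosh^{n+1}\theta}\,d\theta-\int_0^\infty\frac{d\theta}{\cosh^{n+1}\theta}.$$
The second integral equals $\int_0^{\pi/2}\cos^n\varphi\,d\varphi\le\sqrt{\pi/(2n)}$.

The first is a multiple of the Krichevsky–Trofimov mixture [17]. Write it as $\frac12\int_{\mathbb R}e^{nx\theta}\cosh^{-n-1}\theta\,d\theta$ and substitute $p=e^\theta/(2\cosh\theta)$. It becomes
$$2^{n-1}\int_0^1p^{n_+-1/2}(1-p)^{n_--1/2}\,dp=\frac{2^{n-1}\,\Gamma(n_++\frac12)\,\Gamma(n_-+\frac12)}{n!}.$$
The standard inequality $(\ln\Gamma)'(s+\frac12)>\ln s$ gives $\Gamma(s+\frac12)\ge\sqrt\pi\,(s/e)^s$ for $s\ge0$. Also $n!\le e\sqrt n\,(n/e)^n$. So the first integral is at least
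$$\frac\pi{2e\sqrt n}(1+x)^{n_+}(1-x)^{n_-}=\frac\pi{2e\sqrt n}\,e^{nI(x)}.\qquad\square$$

*Proof of Theorem 2.2* By Lemma 3.2 and the monotonicity of $(\gamma_n)$,
$$U_n=\frac{\gamma_n\,g_n(Z_n)}{4\ln2}+\sum_{k>n}\gamma_kk^{-1/4}$$
is a nonnegative supermartingale. Here $\gamma_0=\gamma_1$, and $U_0\le1$ because $g_0(0)=0$. On the event of Lemma 3.1(ii), Lemma 3.3 and $\gamma_n\le1$ give, for all $n$ with $\gamma_n>0$,
$$\mathbb E_\mu e^{nI(Z_n/\sqrt n)}\le\frac{2e}\pi\Big(4\ln2+\sqrt{\frac\pi2}\Big)\frac{\sqrt n}{\gamma_n\delta}\le\frac{7\sqrt n}{\gamma_n\delta}.$$
Lemma 3.1(i) now gives (2.1). Since $I$ is conjugate to $\ln\cosh$, for every $h$ and $\lambda$,
$$\lambda|M_n|\le nI(Z_n/\sqrt n)+n\ln\cosh\big(\lambda\sqrt{V_n/n}\big).$$
Averaging over $\rho$ and using the concavity of $\ln\cosh\sqrt u$ gives (2.2). The two particular sequences are admissible because $\sum_{n\le N}n^{-1/4}\le\frac43N^{3/4}$ and $\sum_nn^{-1}(\ln en)^{-2}\le2$. $\square$

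For Theorem 2.3 we need a fourth-order refinement of the inequality $e^{y-y^2/6}\le1+y+y^2/3$, which is due to Delyon [18] and is used in [1].

**Lemma 3.4** *Let $\mathbb EY=0$ and $\mathbb EY^2=s<\infty$. Put $u=\frac13Y^2+\frac23s$ and $G=e^{-u/2}(1+u^2/9)^{1/4}$. Then, for every $x\in\mathbb R$,*
$$\mathbb E\big[(\cosh(x+Y)-1)\,G\big]\le\cosh x-1+\frac{11}{18}\,s\,e^{-s/4}.$$

*Proof* We first show that
$$e^{y-y^2/6}\Big(1+\frac{y^4}{27}\Big)^{1/4}\le1+y+\frac{y^2}3,\qquad y\in\mathbb R.\tag{3.3}$$
The logarithm of the right side minus that of the left side vanishes at $0$. Its derivative is
$$y^3\Big(\frac1{9+9y+3y^2}-\frac1{27+y^4}\Big).$$
This has the sign of $y$, since both denominators are positive and
$$27+y^4-(9+9y+3y^2)=(y^2-3)^2+3\big(y-\tfrac32\big)^2+\tfrac94>0.$$
This proves (3.3).

By convexity, $u^2\le\frac13Y^4+\frac23s^2$, so $1+u^2/9\le(1+Y^4/27)(1+2s^2/27)$. Applying (3.3) to $\pm Y$ gives
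$$\mathbb E[e^{\pm Y}G]\le A(s):=\Big(1+\frac s3\Big)\Big(1+\frac{2s^2}{27}\Big)^{1/4}e^{-s/3}.$$
By Jensen's inequality, $\mathbb EG\ge\mathbb Ee^{-u/2}\ge e^{-s/2}$. The expectation in the lemma is therefore at most
$$A(s)(\cosh x-1)+A(s)-e^{-s/2}.$$
We have $A(s)\le1$, because
$$e^{s/3}A(s)\le\Big(1+\frac s3\Big)\Big(1+\frac{s^2}{54}\Big)\le1+\frac s3+\frac{s^2}{18}+\frac{s^3}{162}\le e^{s/3}.$$
Finally, $1+2s^2/27\le(1+s/9)^4$ and $e^{-s/6}\ge1-s/6$. Hence
$$e^{s/3}\big(A(s)-e^{-s/2}\big)\le\Big(1+\frac s3\Big)\Big(1+\frac s9\Big)-1+\frac s6=\frac{11s}{18}\Big(1+\frac{2s}{33}\Big)\le\frac{11s}{18}e^{s/12}.\qquad\square$$

Put $f_0=0$, and for $k\ge1$ define
$$\Psi_k(r)=e^{-r/2}\max\Big\{1,\frac{r^2}{9k}\Big\}^{1/4},\qquad f_k(z)=\sqrt{\frac2\pi}\int_0^\infty(\cosh tz-1)\,\Psi_k(t^2)\,\frac{dt}t.$$

**Lemma 3.5** *Under (M) or (S), for all $k\ge1$,*
$$\mathbb E[f_k(Z_k)\mid\mathcal G_k]\le f_{k-1}(Z_{k-1})+\tau_k-\tau_{k-1}.$$

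*Proof* Fix $\lambda>0$. Put $r=\lambda^2V_{k-1}$, $Y=\lambda X_k$ and $s=\lambda^2\sigma_k^2$, and define $u$ and $G$ as in Lemma 3.4. Then $\lambda^2V_k=r+u$. The Cauchy–Schwarz inequality gives $(r+u)^2\le(r^2+9)(1+u^2/9)$. Hence
$$\Psi_k(r+u)\le G\,\widetilde\Psi(r),\qquad\text{where }\ \widetilde\Psi(r)=e^{-r/2}\max\Big\{1,\frac{r^2+9}{9k}\Big\}^{1/4}.$$
We use two bounds on $\widetilde\Psi$. First, $\widetilde\Psi(r)\le e^{-r/2}(1+r/3)^{1/2}\le e^{-r/4}$. Second, $\widetilde\Psi\le\Psi_{k-1}$ for $k\ge2$, because $(r^2+9)/(9k)$ is a convex combination of $r^2/(9(k-1))$ and $1$.

Lemma 3.4, applied conditionally on $\mathcal G_k$, and the first bound give
$$\mathbb E\big[(\cosh\lambda M_k-1)\Psi_k(\lambda^2V_k)\mid\mathcal G_k\big]\le(\cosh\lambda M_{k-1}-1)\widetilde\Psi(\lambda^2V_{k-1})+\frac{11}{18}\lambda^2\sigma_k^2e^{-\lambda^2(V_{k-1}+\sigma_k^2)/4}.$$
Integrate against $\sqrt{2/\pi}\,d\lambda/\lambda$ and change variables as in (3.2). The left side becomes $\mathbb E[f_k(Z_k)\mid\mathcal G_k]$. The first term on the right contributes at most $f_{k-1}(Z_{k-1})$, by the second bound if $k\ge2$ and because $M_0=0$ if $k=1$. The second term contributes
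$$\frac{11}9\sqrt{\frac2\pi}\,\frac{\sigma_k^2}{V_{k-1}+\sigma_k^2}\le\tau_k-\tau_{k-1}.\qquad\square$$

**Lemma 3.6** *For $n\ge1$ and $z\in\mathbb R$,*
$$e^{z^2/2}\le1+(9n)^{1/4}f_n(z),\qquad\frac{e^{z^2/2}}{\sqrt{1+z^2}}\le1+f_n(z).$$

*Proof* The first inequality follows from $\Psi_n(t^2)\ge(9n)^{-1/4}\,t\,e^{-t^2/2}$ and
$$\sqrt{\frac2\pi}\int_0^\infty(\cosh tz-1)e^{-t^2/2}\,dt=e^{z^2/2}-1.$$

For the second we may assume $z\ge0$. Let $f\le f_n$ be the function obtained by replacing $\Psi_n(t^2)$ with $e^{-t^2/2}$. Then $f(0)=0$ and $f'(z)=e^{z^2/2}\,\mathbb P(|\xi|\le z)$, where $\xi$ is standard normal. Comparing the Gaussian measure of the square $[-z,z]^2$ with that of its inscribed disc, we get
$$\mathbb P(|\xi|\le z)^2\ge1-e^{-z^2/2}\ge\frac{z^2}{2+z^2}\ge\frac{z^6}{(1+z^2)^3}.$$
Thus $f'(z)\ge z^3(1+z^2)^{-3/2}e^{z^2/2}$, which is the derivative of $e^{z^2/2}/\sqrt{1+z^2}$. $\square$

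*Proof of Theorem 2.3* Put
$$U_n=w(\tau_n)f_n(Z_n)+\int_{\tau_n}^\infty w(t)\,dt.$$
The variable $\tau_k$ is $\mathcal G_k$-measurable. Since $w$ is nonincreasing, $w(\tau_k)\le w(\tau_{k-1})$ and $w(\tau_k)(\tau_k-\tau_{k-1})\le\int_{\tau_{k-1}}^{\tau_k}w$. So Lemma 3.5 shows that $(U_n)$ is a nonnegative supermartingale with $U_0\le1$. By Lemma 3.1(ii), with probability at least $1-\delta$,
$$\mathbb E_\mu\big[w(\tau_n)f_n(Z_n)\big]\le\frac1\delta\qquad\text{for all }n.\tag{3.4}$$

We work on this event. Fix $n$ and $\rho$ such that $L=L_n(\rho)$ is finite, and note that $L\ge0$. By (3.4), $\mathbb E_\mu[w(\tau_n)(1+f_n(Z_n))]\le(1+w(0))/\delta$. Lemma 3.1(i) then gives
$$\mathbb E_\rho\ln\big(1+f_n(Z_n)\big)\le L.$$
The first inequality of Lemma 3.6 yields $\mathbb E_\rho Z_n^2/2\le L+\frac14\ln(9n)$.

The function $\psi(v)=v-\ln(1+v)$ is convex and increasing on $[0,\infty)$. The second inequality of Lemma 3.6 and Jensen's inequality yield $\psi(\mathbb E_\rho Z_n^2)\le2L$. Let $v_0=2L+\ln(2+4L)$. Since $\ln(2+4L)\le1+2L$, we have $1+v_0\le2+4L$, so $\psi(v_0)\ge2L$. Hence $\mathbb E_\rho Z_n^2\le v_0$, which completes the proof of (2.3).

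The last assertion follows from $M_n(\rho)^2\le V_n(\rho)\,\mathbb E_\rho Z_n^2$. $\square$

*Proof of Corollary 2.4* The first inequality in (2.4) implies the second, because $\lambda|M_n|-\lambda^2V_n/2\le Z_n^2/2$.

Parts (a) and (b) follow from (2.3) and $\tau_n\le n$, with $w=N^{-1}\mathbf 1_{[0,N]}$ and $w(t)=1/((t+e)\ln^2(t+e))$, respectively. For the constants, use $\sqrt3\le2$ and $\sqrt3(1+1/e)\le3$.

For (c) take $w(t)=(1+\max\{1,\lceil t\rceil\})^{-7/4}$. Its integral is $\sum_{j\ge2}j^{-7/4}\le\int_{3/2}^\infty t^{-7/4}dt<1$. By (3.4) and Lemma 3.6, for all $n\ge1$,
$$\mathbb E_\mu e^{Z_n^2/2}\le1+\frac{\sqrt3\,(n+1)^2}\delta\le\frac{2(n+1)^2}\delta.$$
Now apply Lemma 3.1(i). $\square$

Theorem 2.5 rests on the following construction. It uses the mixture change of measure from sequential analysis (see Robbins [19]).

**Lemma 3.7** *There are absolute constants $c\in(0,1)$ and $x_0\ge1$ such that, whenever $x_0\le x\le N^{1/4}$, some dyadic martingale satisfies*
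$$\mathbb P(Z_N\ge x)\ge\min\Big\{\frac23,\ cNxe^{-x^2/2}\Big\}.$$

*Proof* We build a trial of bounded mean length that reaches the level $x$ with probability at least a constant times $xe^{-x^2/2}$. We then repeat it on increasing scales. The constants $C_1,C_2,C_3,d$ below are absolute.

*Step 1: one trial.* Take $x_0^2\ge40$. Put $m=\lfloor x^4/2\rfloor\le N/2$, and for $1\le k\le m$ put
$$\beta_k=\big(k^{-2/3}+40x^{-2}\big)^{1/2},\qquad S_k=\sum_{i\le k}\beta_i\varepsilon_i,\qquad B_k=\sum_{i\le k}\beta_i^2.$$
Then
$$\beta_k^2\le2,\qquad B_k\ge k^{1/3},\qquad B_m\ge16x^2,\qquad\sum_{k\le m}\beta_k^4\le2\sum_{k\ge1}k^{-4/3}+1600=:C_1.$$
Let $C_2=3+3C_1$, and increase $x_0$ so that $8x_0^2>C_2$. Let $D$ be the first $k\ge1$ at which
$$S_k>x\sqrt{B_k},\qquad\text{or}\qquad S_k<\tfrac34B_k-C_2,\qquad\text{or}\qquad k=m.$$
The trial *succeeds* if $S_D>x\sqrt{B_D}$. Let $p$ be the probability of success. Since $\mathbb Ee^{S_k}\le e^{B_k/2}$, for $1\le k<m$ we have
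$$\mathbb P(D>k)\le\mathbb P\big(S_k\ge\tfrac34B_k-C_2\big)\le e^{C_2-k^{1/3}/4}.$$
Summing over $k$ gives $\mathbb ED\le d$.

*Step 2: the probability of success.* For $\lambda\in[1,2]$ let $Q_\lambda$ be the law under which the signs are independent, with $Q_\lambda(\varepsilon_k=\pm1)=e^{\pm\lambda\beta_k}/(2\cosh\lambda\beta_k)$. Since $t-t^3/3\le\tanh t\le t$ for $t\ge0$, the $Q_\lambda$-mean $\bar S_k$ of $S_k$ lies in $[\lambda B_k-3C_1,\lambda B_k]$.

By Hoeffding's lemma, the two processes $\exp(\pm\frac12(S_k-\bar S_k)-\frac18B_k)$ are $Q_\lambda$-supermartingales. By Ville's inequality, with $Q_\lambda$-probability at least $1-2e^{-3/2}>\frac12$ we have $|S_k-\bar S_k|\le B_k/4+3$ for all $k\le m$. In that case
$$\tfrac34B_k-C_2\le S_k\le6B_k\qquad(1\le k\le m).\tag{3.5}$$

If (3.5) holds, the lower barrier is never crossed, and $S_m>B_m/4\ge x\sqrt{B_m}$. So the trial succeeds, and $x\sqrt{B_D}<S_D\le6B_D$. Let $E$ be the event that the trial succeeds and $\sqrt{B_D}\ge x/6$. For $Q=\int_1^2Q_\lambda\,d\lambda$ we have shown that $Q(E)\ge\frac12$.

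On $E$ we have $0<S_D\le x\sqrt{B_{D-1}}+\sqrt2$, where $B_0=0$. Therefore $S_D/\sqrt{B_D}\le x+9/x$, and $S_D^2/B_D\le x^2+21$. The event $E$ is determined at time $D$. Since $\ln\cosh t\ge t^2/2-t^4/12$, the density of $Q$ with respect to $\mathbb P$ at time $D$ satisfies, on $E$,
$$\int_1^2\exp\Big(\lambda S_D-\sum_{k\le D}\ln\cosh\lambda\beta_k\Big)d\lambda\le e^{4C_1/3}\sqrt{\frac{2\pi}{B_D}}\;e^{S_D^2/(2B_D)}\le C_3\frac{e^{x^2/2}}x.$$
Consequently $p\ge\mathbb P(E)\ge xe^{-x^2/2}/(2C_3)$.

*Step 3: repetition.* Run trials one after another with fresh signs, multiplying the increments of the $j$th trial by $R^j$, where $R>1$. Start a new trial whenever all earlier ones have failed and have used at most $N/2$ steps in total. After the last trial, set all increments to zero. This defines a dyadic martingale, and all trials end by time $N$.

If the $j$th trial succeeds, the earlier ones contribute at most $\sqrt2NR^{j-1}$ to $|M_N|$ and at most $2NR^{2j-2}$ to $V_N$. So on each successful path, $Z_N$ tends as $R\to\infty$ to the value $S_D/\sqrt{B_D}>x$ of the last trial. There are finitely many paths, so we can fix $R$ such that every success gives $Z_N\ge x$.

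Let $\nu$ be the number of trials started, and let $q$ be the probability that one of them succeeds. The event $\{\nu\ge j\}$ depends only on the trials before the $j$th. Hence $q=p\,\mathbb E\nu$, and the expected total length of the trials is $\mathbb ED\cdot\mathbb E\nu\le dq/p$. If all trials fail, their total length exceeds $N/2$. Thus $(1-q)N/2\le dq/p$. It follows that $q\ge\frac23$ or $q\ge Np/(6d)$. $\square$

*Proof of Theorem 2.5* Let $C=\ln(8/c)$, and choose $N_0$ with $\ln N_0\ge\max\{2C,x_0^2\}$. Define $x>0$ by
$$\frac{x^2}2=L+\frac12\ln L-C.$$
Since $L\ge\ln N_0$, we have $x_0^2\le L\le x^2\le3L\le\sqrt N$, so Lemma 3.7 applies. Let $\mathbb H$ index $J=\lfloor e^K\rfloor\ge e^K/2$ independent copies of the martingale from that lemma, and put $q=\mathbb P(Z_N\ge x)$. Every point mass $\rho$ has $\mathrm{KL}(\rho\|\mu)=\ln J\le K$. It remains to show that $1-(1-q)^J>\delta$.

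This is clear if $q\ge\frac23$. Otherwise, since $x\ge\sqrt L$,
$$Jq\ge\frac{e^K}2\,cN\,e^{C-L}=\frac{4N\delta}{N+1}\ge2\delta.$$
Then $1-(1-q)^J\ge1-e^{-2\delta}>\delta$, because $0<\delta\le\frac12$. $\square$
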